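# A Convexity Proof of the Threshold Equilibrium in Online Content Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content providers who share an audience can pay a platform to reach it sooner. De Pellegrini, Reiffers and Altman modeled this as a discounted infinite horizon differential game with bounded acceleration and linear cost. Their main theorem concerns identical providers and a price below an explicit bound. It states that the unique symmetric Nash equilibrium is to accelerate fully until a fraction $x^*$ of the audience has been reached, and then to stop.

We give a short proof that uses no dynamic programming: one integration by parts makes each player's cost convex in her own control. When strategies are functions of time, as in the definition of the game, we obtain uniqueness among all equilibria, symmetric or not. The threshold rule remains an equilibrium when the rivals react to the state. In that closed loop reading uniqueness is false for two or more players, and we determine the interval of symmetric equilibrium thresholds.

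## I. Introduction

Video platforms sell positions in their recommendation lists. A provider who buys one attracts viewers at a higher rate, and leaves fewer of them to competing contents. As the pool of unreached viewers shrinks, the same fee brings fewer views. Each provider must therefore decide when to stop paying.

De Pellegrini, Reiffers and Altman [1, Thm. 2] answered this question for identical providers. Their argument starts from the Hamilton–Jacobi–Bellman (HJB) equation and a general reduction to extremal controls. They solve the equation between switches and show that the switches are finitely many. They then match two solutions at the last switch, and use the sign of the matching constant to exclude earlier switches.

The purpose of this paper is to show that these steps can all be dropped. The unreached audience is the exponential of an affine function of a player's control, and her cost can be rewritten so that this exponential has a positive weight. Best responses are then characterized by a first order condition, and the threshold comes from integrating one exponential.

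The paper is organized as follows. Sec. II discusses earlier work and Sec. III states the model. Sec. IV characterizes best responses and Sec. V proves the theorem. Sec. VI contains two complements which the proof does not need, and Sec. VII concludes.

## II. Related Works

The model, the threshold $x^*$ and the theorem are due to [1], and we know of no other proof. Altman [2] had studied a stochastic game of paid acceleration with finitely many states. Equilibria among viewers are the subject of [3].

The tools used below are classical. Races in which the survival probability is exponential in the cumulated efforts appear in Reinganum's work on patents [4]. Integrating by parts to remove a control that enters linearly is the device behind most rapid approach paths [5]. Threshold equilibria with linear effort costs go back at least to Clark's fishery game [6]. Our first order condition is the switching condition of the maximum principle, derived here directly.

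Closed loop equilibria are often not unique when discontinuous strategies are allowed; see Dockner and Sorger [7] and Jaakkola and Wagener [8]. Proposition 1 is an instance of that phenomenon, proved by the standard verification argument [9].

*Novel contributions:* For the infinite horizon game with positive discounts, we provide:

- an elementary proof of [1, Thm. 2], with existence in both open and closed loop, and uniqueness among all open loop equilibria;
- the exact set of symmetric closed loop threshold equilibria, under the hypotheses of that theorem;
- existence of an open loop equilibrium with at most one switch per player, for providers with arbitrary positive parameters.

## III. System Model

The model and the notation, summarized in Table I, follow [1].

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $N$ | number of providers |
| $\lambda_i,\gamma_i,p_i>0$ | view intensity, price of acceleration and discount rate of player $i$ |
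| $u_i(t)$ | acceleration, in $[u_{\min},u_{\max}]$ with $1\le u_{\min}<u_{\max}<\infty$ |
| $x_i(t)$ | share of the audience reached by content $i$ |
| $x(t),\ y(t)$ | $x=\sum_i x_i$ and $y=1-x$ |
| $a_{-i}(t)$ | $\sum_{j\ne i}\lambda_ju_j(t)$ |

### A. Game model

*Players:* there are $N$ providers, whose shares obey $\dot x_i=\lambda_iu_iy$, with $x(0)\in[0,1)$. Thus
$$
y(t)=y(0)\exp\Big(-\int_0^t(a_{-i}+\lambda_iu_i)\,ds\Big),\tag{1}
$$
and $x$ increases strictly to $1$.

*Strategies:* each $u_i$ lies in the convex set $\mathcal U$ of piecewise continuous functions $[0,\infty)\to[u_{\min},u_{\max}]$. We identify controls that agree almost everywhere. The proofs apply unchanged to measurable controls.

*Costs:* player $i$ minimizes
$$
J_i(u_i,\mathbf u_{-i})=\int_0^\infty e^{-p_it}\big[-\lambda_iu_iy+\gamma_i(u_i-u_{\min})\big]dt.\tag{2}
$$

**Definition 1.** A profile $\mathbf u\in\mathcal U^N$ is an *(open loop) Nash equilibrium* if each $u_i$ is a best response, that is, minimizes $J_i(\cdot,\mathbf u_{-i})$ over $\mathcal U$.

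The analysis in [1] also lets the rivals react to the state, through the *threshold rule*
$$
u_j=\begin{cases}u_{\max}&\text{if }x<\hat x,\\ u_{\min}&\text{if }x\ge\hat x.\end{cases}\tag{3}
$$
Trajectories remain well defined, since $x$ crosses $\hat x$ at most once.

**Definition 2.** A threshold $\hat x\in[0,1]$ is a *closed loop equilibrium* if, from every initial state, no player can lower her cost by replacing (3) with some $v\in\mathcal U$ while the others keep applying (3).

A deviation to another state dependent rule is covered by taking for $v$ the control that it generates.

## IV. Best Response Analysis

Given a profile $\mathbf u\in\mathcal U^N$, define
$$
g_i(t)=\lambda_i\int_t^\infty e^{-p_i(s-t)}\big(p_i+a_{-i}(s)\big)\,y(s)\,ds.\tag{4}
$$
The next proof shows that $g_i(t)$ is the marginal gain from accelerating at time $t$, to be compared with the price $\gamma_i$.

**Lemma 1.** *For every profile $\mathbf u\in\mathcal U^N$:*

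*i. The function $g_i$ is continuous and strictly decreasing, and $g_i<\lambda_iy$. In particular, $t_i:=\min\{t\ge0:g_i(t)\le\gamma_i\}$ is finite.*

*ii. The control $u_i$ is a best response to $\mathbf u_{-i}$ if and only if it equals $u_{\max}$ before $t_i$ and $u_{\min}$ after $t_i$.*

*Proof.* We drop the index $i$ from $\lambda,\gamma,p,u,g$. The derivative of $e^{-ps}y(s)$ is $-e^{-ps}(p+a_{-i}+\lambda u)y$. Integrating it over $[t,\infty)$ gives
$$
y(t)=\frac{g(t)}{\lambda}+\int_t^\infty e^{-p(s-t)}\lambda u\,y\,ds.\tag{5}
$$

i. By (5), $g<\lambda y$. By (4), $g$ is locally absolutely continuous, and $\dot g=p(g-\lambda y)-\lambda a_{-i}y<0$ almost everywhere.

ii. Using (5) at $t=0$, the cost (2) becomes
$$
J_i=-y(0)+\int_0^\infty e^{-ps}\big[(p+a_{-i})\,y+\gamma(u-u_{\min})\big]ds.\tag{6}
$$
By (1), each $y(s)$ is convex in $u$. Hence so is $J_i$.

For $v\in\mathcal U$ and $\varepsilon\in[0,1]$, replacing $u$ by $u+\varepsilon(v-u)$ multiplies $y(s)$ by $\exp\big(-\varepsilon\lambda\int_0^s(v-u)\,dt\big)$. Differentiating (6) at $\varepsilon=0^+$ and exchanging the two integrals yields the directional derivative
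$$
\int_0^\infty e^{-pt}\big(\gamma-g(t)\big)\big(v(t)-u(t)\big)\,dt.\tag{7}
$$
Both operations are justified by domination with a constant multiple of $(1+s)e^{-ps}$.

By convexity, $u$ is a best response exactly when (7) is nonnegative for all $v\in\mathcal U$. By part i, $\gamma-g$ is negative before $t_i$ and positive after it. If $u$ is the stated control, then (7) is nonnegative for every $v$. If it is not, taking the stated control as $v$ makes (7) negative. ∎

## V. Symmetric Nash Equilibrium

Let $\lambda_i=\lambda$, $\gamma_i=\gamma$ and $p_i=p$ for all $i$, and set
$$
k=\frac{\lambda u_{\min}}{p+N\lambda u_{\min}},\qquad
x^*=1-\frac{\gamma}{\lambda(1-k)}=1-\frac{\gamma\,(p+N\lambda u_{\min})}{\lambda\,\big(p+(N-1)\lambda u_{\min}\big)}.
$$
The hypothesis of [1, Thm. 2] is $\lambda(1-k)>\gamma$, which says that $x^*>0$.

**Theorem 1 (Symmetric Nash Equilibrium).** *Let the players be identical, with $\lambda(1-k)>\gamma$.*

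*i. For every $x(0)\in[0,1)$, the game has exactly one Nash equilibrium in $\mathcal U^N$. It is symmetric, and it is the play generated by (3) with $\hat x=x^*$.*

*ii. The threshold $x^*$ is also a closed loop equilibrium, and no threshold $\hat x<x^*$ is one.*

*Proof.* i. By Lemma 1, in an equilibrium each player $i$ uses $u_{\max}$ before $t_i$ and $u_{\min}$ afterwards. If $t_i<t_j$, then $u_i\le u_j$, so $a_{-i}\ge a_{-j}$ and $g_i\ge g_j$. This gives $t_i\ge t_j$, a contradiction. Hence all players switch together.

Consider then the profile in which everyone switches at a time $T\in[0,\infty)$. For $s\ge T$ we have $y(s)=y(T)e^{-N\lambda u_{\min}(s-T)}$, so (4) gives
$$
g_i(T)=\lambda\,y(T)\,\frac{p+(N-1)\lambda u_{\min}}{p+N\lambda u_{\min}}=\gamma\,\frac{1-x(T)}{1-x^*}.
$$
By Lemma 1, this profile is an equilibrium if and only if $t_i=T$. That means either $T>0$ and $x(T)=x^*$, or $T=0$ and $x(0)\ge x^*$. Since $x(T)=1-y(0)e^{-N\lambda u_{\max}T}$, exactly one $T$ qualifies. It is the time at which (3) switches when $\hat x=x^*$.

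ii. Let $\mathbf u^*$ be the equilibrium of part i and $T$ its switching time. Suppose that player $i$ uses $v\in\mathcal U$ while the others apply (3) with $\hat x=x^*$, and call their resulting controls $\mathbf u_{-i}$.

The state moves fastest when everyone plays $u_{\max}$, so it cannot reach $x^*$ before $T$. The rivals therefore play $u_{\max}$ on $[0,T)$, and $\mathbf u_{-i}\ge\mathbf u^*_{-i}$ at all times. Larger rival controls lower $y$ in (1), and so raise the cost (2). Thus
$$
J_i(v,\mathbf u_{-i})\ \ge\ J_i(v,\mathbf u^*_{-i})\ \ge\ J_i(u_i^*,\mathbf u^*_{-i}),
$$
and $x^*$ is a closed loop equilibrium.

Finally, let $\hat x<x^*$ and start from $x(0)=\hat x$. The rivals then play $u_{\min}$ whatever player $i$ does. If $\hat x$ were a closed loop equilibrium, the constant profile $u_{\min}$ would be a Nash equilibrium in $\mathcal U^N$, contrary to part i. ∎

**Remark 1.** Part i gives all of [1, Thm. 2] on the strategy space $\mathcal U$ declared there, and it excludes asymmetric equilibria as well. If that theorem is read in closed loop, part ii gives its existence claim, and uniqueness among thresholds $\hat x\le x^*$ (compare the hypothesis of [1, Lemma 3]). Unrestricted closed loop uniqueness is false, as we show next.

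## VI. Further Equilibria

### A. Closed loop thresholds

**Proposition 1.** *Under the hypotheses of Theorem 1, let $N\ge2$ and*
$$
\theta=\frac{Nu_{\min}}{u_{\min}+(N-1)u_{\max}}<1,\qquad \bar x=1-\frac{\gamma}{\lambda(1-\theta k)}>x^*.
$$
*A threshold $\hat x$ is a closed loop equilibrium if and only if $x^*\le\hat x\le\bar x$.*

The proof is in the Appendix. For example, take $N=2$, $\lambda=p=u_{\min}=1$, $u_{\max}=2$ and $\gamma=1/2$. The equilibrium thresholds then fill the interval $[1/4,\,5/14]$.

**Remark 2.** In closed loop, a player has an additional reason to accelerate: it makes her rivals stop sooner. As a result her switching function jumps at $\hat x$, and it can change sign there without vanishing. The uniqueness argument in [1] looks only for a zero of that function.

### B. Asymmetric players

**Corollary 1.** *For arbitrary $\lambda_i,\gamma_i,p_i>0$ and $x(0)\in[0,1)$, there is an open loop Nash equilibrium in which each player $i$ uses $u_{\max}$ before some time $T_i\in[0,\infty)$ and $u_{\min}$ afterwards.*

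*Proof.* Choose $L>0$ with $\lambda_ie^{-\lambda_iL}\le\gamma_i$ for all $i$. For $\mathbf T\in[0,L]^N$, apply Lemma 1 to the profile with switching times $\mathbf T$. Since $g_i(L)<\lambda_iy(L)\le\gamma_i$, the times $t_i(\mathbf T)$ lie in $[0,L]$.

For fixed $t$, $g_i(t)$ is continuous in $\mathbf T$ by dominated convergence. As $g_i$ is strictly decreasing in $t$, each $t_i(\mathbf T)$ is continuous too. Brouwer's theorem gives $\mathbf T$ with $t_i(\mathbf T)=T_i$ for all $i$. This is an equilibrium by Lemma 1. ∎

Along this equilibrium, player $i$ pays exactly while $x<x(T_i)$. This proves the open loop form of the conjecture on threshold equilibria made in the conclusions of [1]. We make no claim about its closed loop form.

## VII. Conclusions

The threshold equilibrium of [1] follows from two facts that hold against any fixed rival controls. A player's cost is convex in her own control, and her marginal gain from acceleration decreases in time.

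*Practical implications.* Under the hypotheses of Theorem 1, providers who commit to their campaigns in advance stop paying at $x^*$. Providers who monitor the viewcount can also sustain longer campaigns, with any common threshold up to $\bar x$.

*Future works.* We have not addressed uniqueness for asymmetric players, nor closed loop equilibria outside the threshold class.

## Appendix

### Proof of Proposition 1

Theorem 1 excludes $\hat x<x^*$. If $\hat x=1$, the rivals play $u_{\max}$ forever, and by Lemma 1 doing the same is not a best response. Assume then $x^*\le\hat x<1$. Write $m=u_{\min}$, $M=u_{\max}$ and $\hat y=1-\hat x\in(0,1)$, and let $w(y)$ be the control prescribed by (3).

*Step 1: the cost of a deviation.* Let $W(y)=ky$ on $(0,\hat y]$. There $W$ solves the linear equation
$$
pW=\lambda wy-\gamma(w-m)-N\lambda wy\,W'.\tag{8}
$$
Extend $W$ continuously to $(0,1]$ by solving (8) with $w=M$. Then $W$ is bounded, and smooth up to $\hat y$ on each side. Put $S(y)=\lambda y\big(1-W'(y)\big)-\gamma$.

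If player $i$ uses $v$ and the others use $w$, then $\dot y=-\lambda\big(v+(N-1)w\big)y$. By (8), almost everywhere,
$$
\frac{d}{dt}\big(e^{-pt}W(y)\big)=e^{-pt}\big[-\lambda vy+\gamma(v-m)+(v-w)S(y)\big].
$$
Integrating over $[0,\infty)$ gives
$$
J_i=-W(y(0))+\int_0^\infty e^{-pt}\big(w(y)-v\big)S(y)\,dt.\tag{9}
$$
The integral vanishes when player $i$ follows the rule.

*Step 2: the sign of $S$.* For $y<\hat y$ we have $S=\lambda(1-k)y-\gamma<0$, because $\hat x\ge x^*$. For $y>\hat y$, substituting $\lambda yW'=\lambda y-\gamma-S$ in (8) gives
$$
NM\,S=pW-\gamma m+(N-1)M(\lambda y-\gamma).\tag{10}
$$
Since $W(\hat y)=k\hat y$ and $pk=\lambda m(1-Nk)$, it follows that
$$
NM\,S(\hat y^+)=\big(m+(N-1)M\big)\big(\lambda(1-\theta k)\hat y-\gamma\big).
$$
Hence $S(\hat y^+)\ge0$ if and only if $\hat x\le\bar x$.

*Step 3: conclusion.* If $\hat x>\bar x$, then $S<0$ on an interval just above $\hat y$. Start from $x(0)=0$, and let player $i$ use $m$ on that interval and follow the rule elsewhere. The integral in (9) is negative, so $\hat x$ is not an equilibrium.

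If $\hat x\le\bar x$, then $\lambda y>\gamma$ on $[\hat y,1]$. Consider $S$ on this interval, with one-sided values at $\hat y$. At any zero of $S$ we have $W'=1-\gamma/(\lambda y)>0$, and so $S'>0$ by (10). Since $S(\hat y^+)\ge0$, the function $S$ cannot become negative on this interval. Thus $S\ge0$ where $w=M$ and $S\le0$ where $w=m$. The integral in (9) is nonnegative for every $v$ and every initial state, so $\hat x$ is an equilibrium. ∎
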